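# Coded Probes for Linkage Discovery over High-cardinality Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a real function of $L$ variables over an alphabet of size $M$, with epistasis bounded by a fixed $k$ and at most $m$ maximal linkage hyperedges. For $m=O(L)$, Zhou, Sun and Heckendorn detect order-$j$ linkage with $O(M^kL^j\ln L)$ evaluations. Later work yields $O(mM^k\log L)$, close to the cost of learning $f$ itself. We show that over large alphabets the linkage hypergraph is much cheaper to find than the function. Our algorithms are randomized and use exact evaluations, and the following bounds omit factors $m^{o(1)}\operatorname{polylog}L$.

The whole hypergraph can be found with $M^{k-1}(M+m+(Mm)^{2/3})$ non-adaptive evaluations, or $M^k+m^k$ adaptive ones. For $b$-bit integer values, at a further factor polynomial in $b$, these improve to $M^k+mM^{k-1}$ and, for $k\ge2$, to $M^k+m^{k/2}$. Suppose $L\ge m+k$ and $b\ge\log m$. Then, up to the omitted factors, the first integer bound is optimal for every $M$, and the second is optimal when $k=2$ or $M\ge\sqrt m$.

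**General Terms:** Algorithms, Theory

**Keywords:** epistasis, linkage detection, high-cardinality alphabets, locally decodable codes

## 1. BACKGROUND AND MOTIVATION

The linkage hypergraph of a fitness function records which variables interact. An evolutionary algorithm can use it without knowing the subfunctions. Over an alphabet of size $M$ this distinction matters: a subfunction of order $k$ has $M^k$ table entries, while its hyperedge is a list of $k$ positions.

Heckendorn and Wright [10] developed probes for binary strings. Zhou, Sun and Heckendorn [18] extended them to arbitrary alphabets; see also [17]. The main complexity result of [18], Theorem 17, gives $O(M^kL^j\ln L)$ evaluations for order-$j$ detection when there are $O(L)$ maximal hyperedges. That algorithm lists all mask strings with nonzero probes. The authors suggest that restricting the task to hyperedges may allow a better algorithm.

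The binary case has since advanced. Choi, Jung and Moon [5] proved upper and lower bounds for linkage discovery. For fixed $k$ and $m$ nonzero coefficients, Choi, Jung and Kim [4] learn the function with $O(m\log L)$ adaptive evaluations. Bshouty and Mazzawi [3] use $O(m\log L/\log m)$ non-adaptive ones. Growing order is treated in [8] under a non-cancellation assumption, sparse Fourier transforms over larger alphabets in [7], and continuous additive models in [15].

Applying [3] to $O(M^k\log m)$ random binary restrictions finds the hypergraph with $O(mM^k\log L)$ evaluations. This is the best general bound we can derive from earlier work. No method that learns $f$ can do much better, since learning takes $m(M-1)^k$ evaluations (Corollary 9).

This paper passes that barrier by recovering only the hyperedges. The results are below. The order $k$ is fixed. The notation $O^*$ hides $m^{o(1)}\operatorname{polylog}L$, and also $\operatorname{poly}(b)$ for $b$-bit integer functions, but nothing depending on $M$. The lower bounds assume $L\ge m+k$ and hold for functions with values in $\{0,\dots,m\}$.

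| | Real values | $b$-bit values | Lower bound |
|---|---|---|---|
| Non-adaptive | $O^*(M^{k-1}(M+m+(Mm)^{2/3}))$ | $O^*(M^k+mM^{k-1})$ | $\Omega\big(M^k+\frac{mM^{k-1}}{\log m}\big)$ |
| Adaptive, $k\ge2$ | $O^*(M^k+m^k)$ | $O^*(M^k+m^{k/2})$ | $\Omega\big(M^k+\frac{\sqrt m\,M^{k-1}+m}{\log m}\big)$ |

Up to the hidden factors, the first entry saves at least a factor $\min\{m,\sqrt M\}$ over $mM^k$. In the setting of [18], with real values and $m=O(L)$, all orders together cost $M^kL^{o(1)}$ adaptive evaluations once $M\ge L$. Finding a single needle of order $k$ already costs $\Omega(M^k)$.

The main idea is to arrange letters according to a code with many disjoint recovery sets, so that one batch of evaluations probes many groups of variables at once. Section 2 fixes notation. Sections 3 and 4 construct the probes. Sections 5 and 6 give the non-adaptive and adaptive algorithms, and Section 7 proves the lower bounds.

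## 2. NOTATIONS

1. Write $\widetilde M=\{0,\dots,M-1\}$ and $[n]=\{1,\dots,n\}$. The indicator of a statement is $\mathbf 1[\cdot]$. Logarithms have base 2. We assume $M,L,m\ge2$ and, without loss of generality, $m\le L^k$. Constants may depend on $k$.

2. A function from $\widetilde M^L$ to a field is **$k$-bounded** if it is a sum of functions of at most $k$ variables each. For real $f$, a nonempty $S\subseteq[L]$ is a **hyperedge** if it lies in the support of a mask with nonzero Fourier coefficient. This is the linkage hypergraph of [18].

3. The string $x|_T$ equals $x$ on $T$ and is 0 elsewhere. The **component** of $f$ on $S$ is
$$f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x|_T).$$
It depends only on the positions in $S$. Let $K(f)$ be the family of $k$-sets $S$ with $f_S\ne0$.

4. A function is **$b$-bit**, where $b\ge1$, if its values are integers of absolute value at most $2^b$. Fixed-point fitness values have this form after scaling.

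5. $O^*(X)$ means at most $C_{k,\varepsilon}\,m^\varepsilon(b\log L)^{C_k}X$ for every $\varepsilon>0$. The factor $b$ is omitted in statements about real-valued functions.

6. Algorithms know $k,M,L,m$, and $b$ where relevant. They must succeed with probability at least $2/3$ on every admissible function. Only evaluations are counted. An algorithm is **non-adaptive** if it chooses all strings before seeing any value.

When a subroutine has a unique correct output, majority voting reduces its error to $\delta$ at a factor $O(\log(1/\delta))$. We use this without comment when the subroutine is called $O^*(1)$ times.

## 3. COMPONENTS AND PROBE DESIGNS

The first two facts are standard.

**THEOREM 1. (Components and Linkage)** *We have $f=\sum_Sf_S$, and $f_S(x)=0$ whenever $x_u=0$ for some $u\in S$. The function is $k$-bounded if and only if $f_S=0$ for all $|S|>k$. For real $f$, the hyperedges are the nonempty subsets of the sets $S$ with $f_S\ne0$.*

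PROOF. The expansion is Möbius inversion. For $u\in S$, pair each $T$ not containing $u$ with $T\cup\{u\}$. The paired terms cancel if $x_u=0$. They also cancel if the function does not depend on position $u$.

Let $\mathcal D$ be a family closed under subsets. It follows that $f$ is a sum of functions on members of $\mathcal D$ exactly when all its nonzero components are indexed by $\mathcal D$. The same equivalence holds for the supports of its nonzero Fourier coefficients. The remaining claims follow. □

Thus $m$ maximal hyperedges give $|K(f)|\le m$ and at most $2^km$ nonzero components.

**THEOREM 2. (Random Binary Point)** *Over any field, a nonzero multilinear polynomial of degree at most $k$ is nonzero at a uniformly random 0/1 point with probability at least $2^{-k}$.*

PROOF. Fix all variables outside a monomial of highest degree. A nonzero multilinear polynomial in at most $k$ variables remains, and it is nonzero at some 0/1 point. □

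An **$(n,t)$-design** over a field $\mathbb F$ consists of a finite set $Z$, weights $y_\alpha:Z\to\mathbb F$ for $\alpha\in[n]$, and blocks $Z_{\beta,a}\subseteq Z$ for $\beta\in[n]$, $a\in[t]$. For each fixed $\beta$ the blocks must be pairwise disjoint, and
$$\sum_{z\in Z_{\beta,a}}y_\alpha(z)=\mathbf 1[\alpha=\beta].\tag{1}$$
Its **size** is $|Z|$. This is the PIR code of Fazeli, Vardy and Yaakobi [9], taken over a general field.

The parameters $n,t$ can always be lowered, and we round noninteger parameters up. Singletons give a $(1,t)$-design of size $t$. Taking products of the sets, blocks and weights of two designs multiplies $n$, $t$ and the size.

The constructions below adapt known codes. The plane design is the Steiner system construction of [9], with signs. The sphere design is a matching vector code [6, 16] built on Behrend's sphere [1].

**THEOREM 3. (Real Designs)** *For all $n,t$ there is a real $(n,t)$-design of size $O\big(n^{o(1)}(n+t+(nt)^{2/3})\big)$.*

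PROOF. *Plane design.* Let $p$ be prime, and let $Z$ consist of the points and nonvertical lines of $\mathbb F_p^2$. For a point $\alpha$, put $y_\alpha(z)=-\mathbf 1[z=\alpha]$ on points and $y_\alpha(\ell)=\mathbf 1[\alpha\in\ell]$ on lines. The block $Z_{\beta,a}$ consists of the line of slope $a$ through $\beta$, together with its points other than $\beta$. These blocks are disjoint for fixed $\beta$ and satisfy (1). This gives an $(n,\sqrt n)$-design of size $O(n)$.

*Sphere design.* For $n\ge2$ put $s=2+\lceil\sqrt{\log n}\rceil$ and $d=\lceil(sn)^{1/(s-2)}\rceil$. Squared lengths in $[d]^s$ take at most $sd^2$ values. Hence some $n$ vectors share a squared length $\rho$. Use them as the indices $\alpha,\beta$.

Choose a prime $sd^2<p\le2sd^2$, and set
$$Z=\mathbb F_p^{s+1},\qquad u_\alpha=(\alpha,1),\qquad v_\beta=(-\beta,\rho).$$
The integer $u_\alpha\cdot v_\beta=\rho-\alpha\cdot\beta$ lies in $[0,p)$ and is zero exactly when $\alpha=\beta$. Define
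$$y_\alpha(z)=\frac{\mathbf 1[u_\alpha\cdot z=0]-\mathbf 1[u_\alpha\cdot z=1]}{p}.$$
The blocks of $\beta$ are the $p^{s-1}\ge n^2$ lines of direction $v_\beta$ in the hyperplane $u_\beta\cdot z=0$. On each of them $y_\beta=1/p$. For $\alpha\ne\beta$, the value $u_\alpha\cdot z$ runs through $\mathbb F_p$, so $y_\alpha$ sums to zero. We obtain an $(n,n^2)$-design of size
$$p^{s+1}\le(8s)^{s+1}(sn)^{(2s+2)/(s-2)}=n^{2+o(1)}.$$

*Products.* For $t\le\sqrt n$, use the plane design. For $t\ge n^2$, multiply the sphere design by a $(1,t/n^2)$-design. In between, multiply the plane design for $n_1=(n^2/t)^{2/3}$ by the sphere design for $n_2=(t^2/n)^{1/3}$. Then $n_1n_2=n$, $\sqrt{n_1}\,n_2^2=t$ and $n_1n_2^2=(nt)^{2/3}$. □

For $b$-bit functions we can work modulo primes. Put $q_0=C(b+2^{\sqrt{\log m}})^2$ for a large constant $C$, and call a prime $q\in[q_0,2q_0]$ **admissible**. By Chebyshev's estimates there are more than $b+k$ such primes. Their number and sizes are $O^*(1)$.

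The components of a $b$-bit function take integer values of absolute value at most $2^{b+k}$. Therefore
$$K(f)=\bigcup_{q\text{ admissible}}K(f\bmod q).\tag{2}$$

The next design is the usual decoding of Reed–Muller codes along lines [16]. Its extra property is the familiar multiplication property of polynomial codes, as used in [2].

**THEOREM 4. (Finite-field Designs)** *For admissible $q$ and $n\le(4k)^km$, there is an $(n,n)$-design over $\mathbb F_q$ of size $O^*(n)$ that also satisfies*
$$\sum_{z\in Z_{\beta,a}}y_\alpha(z)y_\gamma(z)=-\mathbf 1[\alpha=\beta=\gamma].\tag{3}$$
*For these $n$ and every $t$, there is consequently an $(n,t)$-design of size $O^*(n+t)$.*

PROOF. Put $s_0=2+\lceil\sqrt{\log m}\rceil$ and $d=\lfloor q/(2s_0)\rfloor$. For large $C$ we have $d\ge(4k)^k2^{\sqrt{\log m}}$, so $d^{s_0-1}\ge n$. Take the least $s\ge1$ with $d^{s-1}\ge n$, and let $Z=\mathbb F_q^s$. Then $s\le s_0$ and
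$$|Z|\le(4s_0)^{s_0}d^s\le(4s_0)^{s_0}q^2n=O^*(n).$$

Use $n$ points of the grid $[d]^s$ as indices. Let $e_\alpha$ be the Lagrange polynomial that is 1 at $\alpha$ and 0 elsewhere on the grid, and put $y_\alpha=-e_\alpha$. The blocks of $\beta$ are the lines through $\beta$ with $\beta$ removed. There are at least $q^{s-1}\ge n$ of them.

A polynomial of degree at most $q-2$ sums to zero on a line. Its sum on a block is therefore minus its value at $\beta$. Both $e_\alpha$ and $e_\alpha e_\gamma$ have degree at most $2s(d-1)\le q-2$, which gives (1) and (3). Multiplying by a $(1,t/n)$-design gives the last claim. □

## 4. CODED PROBES

Partition $[L]$ into classes $V_1,\dots,V_k$. A set with one position in each class is **transversal**, and we write it as $S=(u_1,\dots,u_k)$. For $k$-bounded $f$,
$$\Delta f(x):=\sum_{I\subseteq[k]}(-1)^{k-|I|}f\big(x|_{\bigcup_{i\in I}V_i}\big)=\sum_{S\text{ transversal}}f_S(x).\tag{4}$$
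Indeed, $f_S(x|_T)=\mathbf 1[S\subseteq T]f_S(x)$, so every component that misses a class cancels. This polarization step also appears in [3].

Give each position $u$ a set $X_u$ of nonzero letters. The **letter sum** of a transversal set is
$$c_S=\sum_{a_1\in X_{u_1}}\cdots\sum_{a_k\in X_{u_k}}f_S(a_1,\dots,a_k).$$
A **bucket map** assigns $h(u)\in[n_i]$ to each $u\in V_i$. The **cell** of $S$ is $h(S)=(h(u_1),\dots,h(u_k))$.

For each class take an $(n_i,M-1)$-design on a set $Z^i$. For $z\in Z^1\times\dots\times Z^k$, define a string $x(z)$ as follows. A position $u\in V_i$ receives the letter $a\in X_u$ if $z_i\in Z^i_{h(u),a}$, and receives 0 if there is no such letter. Disjointness of the blocks makes this unambiguous.

Put $y_\beta(z)=\prod_i y_{\beta_i}(z_i)$. The **coded probe** of a cell $\beta$ is
$$P_\beta=\sum_z y_\beta(z)\,\Delta f(x(z)).$$

**THEOREM 5. (Coded Probe)** *For $k$-bounded $f$ and every cell $\beta$,*
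$$P_\beta=\sum_{S:\,h(S)=\beta}c_S.$$
*The same $2^k\prod_i|Z^i|$ evaluations give the probes of all cells.*

PROOF. For transversal $S$, Theorem 1 gives
$$f_S(x(z))=\sum_{a\in X_{u_1}\times\dots\times X_{u_k}}f_S(a)\prod_i\mathbf 1\big[z_i\in Z^i_{h(u_i),a_i}\big].$$
Multiply by $y_\beta(z)$ and sum over $z$. By (1), the $i$-th factor becomes $\mathbf 1[h(u_i)=\beta_i]$. Now sum over $S$ and use (4). □

## 5. NON-ADAPTIVE LINKAGE DETECTION

We next separate the sets that share a cell. A **shape** is a tuple $(n_1,\dots,n_k)$ of powers of two with product at most $(4k)^km$. There are $O(\log^km)$ shapes.

**THEOREM 6. (Isolation)** *Let $R$ be a nonempty family of at most $m$ transversal sets. There are $S\in R$ and a shape such that, with probability at least $1/2$, a uniformly random bucket map of that shape puts no other member of $R$ in the cell of $S$.*

PROOF. Put $R_0=R$. Let $d_i$ be the number of distinct $i$-th coordinates in $R_{i-1}$. Choose a least frequent one, $u_i$, and let $R_i$ consist of the members having that coordinate. Then $|R_i|\le|R_{i-1}|/d_i$, so $\prod_i d_i\le m$.

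Take $S=(u_1,\dots,u_k)$ and powers of two with $2kd_i\le n_i<4kd_i$. A member that first differs from $S$ in coordinate $i$ has one of the other $d_i-1$ values there. The probability that any member collides with $S$ is thus at most $\sum_i(d_i-1)/n_i\le1/2$. □

Define
$$\phi(n)=\begin{cases}\max\{1,\ n/M,\ n^{2/3}M^{-1/3}\}&\text{over }\mathbb R,\\ \max\{1,\ n/M\}&\text{over }\mathbb F_q,\ q\text{ admissible}.\end{cases}$$
For $n\le(4k)^km$, Theorems 3 and 4 give $(n,M-1)$-designs of size $O^*(M\phi(n))$. As a function of $\log n$, the quantity $\log\phi(n)$ is convex and vanishes at 0. Hence $\phi(n)\phi(n')\le\phi(nn')$. All coded probes for one bucket map therefore cost $O^*(M^k\phi(m))$ evaluations, whatever its shape.

The next proof decodes by peeling, as sparse transform algorithms do [7, 12].

**THEOREM 7. (Recovery of Letter Sums)** *Let $f$ be $k$-bounded over one of these fields, with $|K(f)|\le m$. Given a partition and letter sets, all $c_S$ can be found with $O^*(M^k\phi(m))$ non-adaptive evaluations.*

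PROOF. Let $r=\lceil C'\log L\rceil$ for a large constant $C'$. Draw $r$ random bucket maps of each shape. Independently, draw $2r$ random points $w\in\{0,1\}^L$.

For every map and point, perform the coded probes with $X_u$ replaced by the empty set wherever $w_u=0$. This has the stated cost. For each cell, it gives the values at the $2r$ points of
$$G_\beta(w)=\sum_{S:\,h(S)=\beta}c_Sw^S,\qquad w^S=\prod_{u\in S}w_u.$$

Consider first an ideal decoder that sees these polynomials. It scans the cells in a fixed order for one containing a single nonzero term. It records that term, subtracts it from its cell under every map, and repeats.

Apply Theorem 6 repeatedly to $\{S:c_S\ne0\}$, each time deleting the chosen set. This gives an ordering that does not depend on the maps. With probability at least $1-m2^{-r}$, each set is separated from all later sets by some map. At every stage, the first unrecorded term is then alone in some cell, so the ideal decoder records all terms.

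The actual decoder accepts a term $cw^S$, $c\ne0$, if it agrees with a cell's remaining polynomial $G$ at all $2r$ points. Fix $G$ and $S$. Except with probability $(1-2^{-k})^r$, one of the first $r$ points has $w^S=1$ and so determines $c$. If $G\ne cw^S$, Theorem 2 shows that the other $r$ points expose the difference, except with probability at most $(1-2^{-k})^r$.

The ideal decoder examines $L^{O(1)}$ polynomials, all independent of the points. By a union bound over these polynomials and all $S$, the two decoders act identically with probability at least $0.9$. □

**THEOREM 8. (Non-adaptive Linkage Detection)** *Fix $k\ge1$. The linkage hypergraph of a $k$-bounded $f:\widetilde M^L\to\mathbb R$ with at most $m$ maximal hyperedges can be found with*
$$O^*\big(M^{k-1}(M+m+(Mm)^{2/3})\big)$$
*non-adaptive evaluations. If $f$ is $b$-bit, $O^*(M^k+mM^{k-1})$ suffice.*

PROOF. *Order $k$.* Assign each position a uniformly random class and a uniformly random set of nonzero letters. A member $S$ of $K(f)$ is transversal with probability at least $k^{-k}$. Its letter sum is then a nonzero multilinear polynomial of degree $k$ in the bits $\mathbf 1[a\in X_u]$. So $c_S\ne0$ with probability at least $2^{-k}$. Sets outside $K(f)$ always have $c_S=0$.

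Hence $O(\log L)$ applications of Theorem 7 find $K(f)$. For $b$-bit $f$, do this modulo every admissible prime and use (2).

*Lower orders.* Choose $a\in[M-1]^L$ uniformly, and consider the binary restriction
$$F_a(w)=f(a_1w_1,\dots,a_Lw_L)=\sum_Sf_S(a)w^S.$$
It has at most $2^km$ terms. Apply Theorem 7 over $\mathbb R$, with alphabet size 2, all $X_u=\{1\}$ and $O(\log L)$ random partitions. This finds the degree-$k$ terms and their coefficients.

Subtract these terms and repeat for degrees $k-1,\dots,1$, with $2^km$ in place of $m$. The subtraction affects only the processing of answers, so all strings can be chosen in advance. Thus $F_a$ is found with $O^*(m)$ non-adaptive evaluations.

A nonzero component of order below $k$ has $f_S(a)\ne0$ with probability at least $M^{-(k-1)}$. Therefore $O(M^{k-1}\log L)$ restrictions reveal all these components. Making all the recoveries correct together costs a further factor $O(\log(ML))$. Since $m\log M\le m\log m+M$, the total is $O^*(M^k+mM^{k-1})$.

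Theorem 1 now gives the hypergraph. □

Finding the hypergraph first also improves the finer task of [18], that of computing all masks and coefficients.

**COROLLARY 9. (Computing All Fourier Coefficients)** *Fix $k$ and $\varepsilon>0$. Let $L\to\infty$ with $M,m\ge L^\varepsilon$ and $m\le\binom Lk$. All Fourier coefficients of a real $k$-bounded function with at most $m$ maximal hyperedges can be computed in two rounds with $(1+o(1))mM^k$ evaluations. The leading constant is optimal for any number of rounds.*

PROOF. Since $(Mm)^{2/3}\le M+m\sqrt M$, Theorem 8 costs $L^{o(1)}mM^k(m^{-1}+M^{-1/2})=o(mM^k)$. Then evaluate the zero string and every string supported inside a maximal hyperedge. These at most $mM^k$ values determine all components, and hence $f$.

For the lower bound, fix $m$ sets of size $k$ and give their components independent Gaussian entries. There are $m(M-1)^k$ entries, and each evaluation is a linear function of them. After fewer than $m(M-1)^k$ evaluations, their conditional distribution is Gaussian on an affine space of positive dimension. Any output is then correct with probability zero. □

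## 6. ADAPTIVE LINKAGE DETECTION

An adaptive algorithm can suppress what it has already found. This removes the need for a design on the last class.

Let $B$ be the least power of two with $B\ge2k\sqrt m$. Fix a partition and a map $h:V_1\cup\dots\cup V_{k-1}\to[B]$. Cells now belong to $[B]^{k-1}$. The **label** of a transversal set is the pair $(\beta,u_k)$, where $\beta$ is its cell. Let $\Pi$ be the set of labels of the transversal members of $K(f)$.

A **box of side $t$** consists of intervals $I_1,\dots,I_{k-1}$ of $t$ positive integers each, together with one nonzero letter $a$. Integers above $M-1$ are never used as letters. Within a box we take $X_u\subseteq I_i$ for $u\in V_i$, $i<k$, and $X_u=\{a\}$ on $V_k$.

Let $c_{\beta,u}$ be the sum of $c_S$ over the sets with label $(\beta,u)$. Given a family $\mathcal C$ of cells and arbitrary sets $W_\beta\subseteq V_k$, define the **masked probes**
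$$\sigma_\beta=\sum_{u\in W_\beta}c_{\beta,u}\qquad(\beta\in\mathcal C).$$

**THEOREM 10. (Masked Probe)** *For $k$-bounded $f$ and a box of side $t$, each of the following takes $O^*(t^{k-1})$ evaluations.*

1. *Over $\mathbb F_q$ with $q$ admissible: computing every $\sigma_\beta$, provided $t\le B$ and $\mathcal C$ uses at most $t$ buckets in each coordinate.*
2. *Over $\mathbb R$: computing $\sum_{\beta\in\mathcal C}\sigma_\beta$, provided $t=B^2$.*

PROOF. On each of the first $k-1$ classes, use the $(t,t)$-design of Theorem 4 in case 1, and the $(B,B^2)$ sphere design in case 2. Index the blocks by the buckets used in $\mathcal C$ and by $I_i$. Positions in unused buckets receive 0.

For $z=(z_1,\dots,z_{k-1})$, fill these classes as in Section 4. Let $g_u(z)$ be the sum of the transversal components ending in $u$, evaluated with $x_u=a$. The calculation in Theorem 5 gives
$$\sum_zy_\beta(z)g_u(z)=c_{\beta,u}.$$
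In case 1, the same calculation with (3) gives
$$\sum_zy_\gamma(z)y_\beta(z)g_u(z)=(-1)^{k-1}\mathbf 1[\beta=\gamma]\,c_{\beta,u}.$$

Put
$$\lambda_u(z)=\sum_{\beta\in\mathcal C:\,u\in W_\beta}y_\beta(z),\qquad H(z)=\sum_{u\in V_k}\lambda_u(z)g_u(z).$$
Then $\sum_zH(z)=\sum_\beta\sigma_\beta$. In case 1 we also have $\sum_zy_\gamma(z)H(z)=(-1)^{k-1}\sigma_\gamma$.

It remains to compute each $H(z)$ with $O^*(1)$ evaluations. Put the letter $a$ on a set $W\subseteq V_k$ and 0 on the rest of $V_k$. By (4), $2^k$ evaluations give $\sum_{u\in W}g_u(z)$. In case 1, each $\lambda_u(z)$ is represented by an integer below $q$. In case 2, it is $p^{-(k-1)}$ times an integer of absolute value at most $B^{k-1}$. Splitting these integers by sign and binary digit expresses $H(z)$ through $O^*(1)$ sets $W$. □

**THEOREM 11. (Label Search)** *Let $f$ be real and $k$-bounded with $|K(f)|\le m$. Then $\Pi$ can be found with $O^*(M^k+m^k)$ adaptive evaluations. If $f$ is $b$-bit and $k\ge2$, $O^*(M^k+m^{k/2})$ suffice.*

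PROOF. A label is *present* in a box if some $S$ with that label has $f_S(a_1,\dots,a_{k-1},a)\ne0$ for letters $a_i\in I_i$. A cell is *active* if it has a present label that has not yet been found.

*The $b$-bit case.* By (2), it suffices to work modulo each admissible prime. Choose the sets $X_u\subseteq I_i$ uniformly. Choose each $W_\beta$ uniformly among the subsets of $\{u\in V_k:(\beta,u)\text{ not yet found}\}$. For an active cell, $\sigma_\beta$ is a nonzero multilinear polynomial of degree $k$ in these random bits. It is therefore nonzero with probability at least $2^{-k}$.

Keeping the $X_u$ fixed, halve all sets $W_\beta$ with $\sigma_\beta\ne0$ simultaneously, retaining in each a half with nonzero sum. After $O(\log L)$ uses of Theorem 10, each such cell yields one $u$ with $c_{\beta,u}\ne0$. This is a new member of $\Pi$.

A *pass* repeats the experiment $O(\log m)$ times and then records the new labels. It costs $O^*(t^{k-1})$, and it misses a given active cell of $\mathcal C$ with probability at most $1/(3m)$.

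Cover all tuples of nonzero letters by at most $M\lceil M/B\rceil^{k-1}$ boxes of side $B$. Run Figure 1 on each, starting with $\mathcal C=[B]^{k-1}$.

```
Search(box of side t, C)
  repeat
    make one pass over C in this box
    C' ← the cells that yielded a new label
  until |C'| ≤ t/2
  if t > 1 then
    for each of the 2^(k-1) sub-boxes of side t/2
      Search(sub-box, C')
```
**Figure 1: Adaptive search for labels**

The stopping rule ensures the bucket condition of Theorem 10 in every call. As long as no active cell is missed, $\mathcal C$ contains all active cells of its box. A call with $t=1$ then ends with no active cell, so every label is found.

Count the pairs (pass, active cell) up to and including the first pass with a miss. Each pair can be assigned a different label, so there are at most $m$ pairs. The probability of any miss is thus at most $1/3$.

At each of the $O(\log m)$ recursion levels, the final passes of all calls cost $O^*(M(M+B)^{k-1})$ together. Every other pass finds more than $t/2$ new labels, and so costs $O^*(t^{k-2})$ per label. Since $k\ge2$, the total is
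$$O^*\big(M(M+B)^{k-1}+mB^{k-2}\big)=O^*(M^k+m^{k/2}).$$

*The real case.* Use boxes of side $B^2$ and all cells. Apply the same experiment to $\sum_\beta\sigma_\beta$, halving the set of pairs $\{(\beta,u):u\in W_\beta\}$. If any cell is active, a pass finds a new label except with probability $1/(3m)$.

Make passes in each box until one finds nothing. The error bound is as before. There are at most $m$ successful passes and one unsuccessful pass per box, so the cost is
$$O^*\big(mB^{2k-2}+M(M+B^2)^{k-1}\big)=O^*(M^k+m^k).\qquad\square$$

**THEOREM 12. (Adaptive Linkage Detection)** *Fix $k\ge1$. The linkage hypergraph of a $k$-bounded $f:\widetilde M^L\to\mathbb R$ with at most $m$ maximal hyperedges can be found with $O^*(M^k+m^k)$ adaptive evaluations. If $f$ is $b$-bit and $k\ge2$, $O^*(M^k+m^{k/2})$ suffice.*

PROOF. For $k=1$ the labels are the hyperedges. Let $k\ge2$ and write $K=K(f)$.

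*Order $k$.* Find $\Pi$ for $O(\log L)$ independent random partitions and bucket maps. Reject a $k$-set if, in some trial, it is transversal and its label is outside $\Pi$. The surviving family $K'$ contains $K$.

Call a position *heavy* if it lies in more than $\sqrt m$ members of $K$. Suppose $S\notin K$ contains a position $u$ that is not heavy. With probability at least $k^{-k}$, the set $S$ is transversal with $u\in V_k$. Each transversal member of $K$ through $u$ then shares its label with probability at most $1/B$. So $S$ is rejected with conditional probability at least $1/2$.

By a union bound, we may assume that members of $K'\setminus K$ contain only heavy positions. The heavy positions are then exactly those lying in more than $\sqrt m$ members of $K'$. There are at most $k\sqrt m\le B$ of them.

Set all other positions to 0, and take $h$ injective on the heavy positions. A label now determines its set. Hence $O(\log L)$ further random partitions find the members of $K$ that contain only heavy positions. This completes $K$.

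*Lower orders.* Join two positions if they share a member of $K$. This graph has $O(m)$ edges. In a proper coloring with the fewest colors, every two classes are joined by an edge. So there is a proper coloring with classes $D_1,\dots,D_r$, where $r=O(\sqrt m)$.

Let $\kappa(S)$ be the number of classes that meet $S$, and define
$$f'(x)=kf(x)-\sum_{i=1}^r\big(f(x)-f(x|_{[L]\setminus D_i})\big)=\sum_S(k-\kappa(S))f_S(x).$$
Every order-$k$ component disappears, and every lower component is multiplied by a nonzero number. Thus $f'$ is $(k-1)$-bounded with at most $2^km$ maximal hyperedges. Its hypergraph and $K$ determine the hypergraph of $f$. One evaluation of $f'$ costs $O(\sqrt m)$ evaluations of $f$.

For real $f$, induction gives the cost $O^*(\sqrt m(M^{k-1}+m^{k-1}))=O^*(M^k+m^k)$.

If $f$ is $b$-bit, then $f'$ is $O(b+\log m)$-bit. For $k\ge3$, induction gives $O^*(\sqrt m(M^{k-1}+m^{(k-1)/2}))=O^*(M^k+m^{k/2})$. For $k=2$, instead set every position covered by $K$ to 0. The resulting function is 1-bounded, and the remaining hyperedges cost $O^*(M+m)$. □

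## 7. LOWER BOUNDS

We use the set disjointness theorem [11, 14]. Two parties holding subsets of $[\ell]$ need $\Omega(\ell)$ bits of communication to decide whether the subsets meet. This holds with shared randomness and any fixed error below $1/2$. Our reduction hides one instance among identically distributed copies, in the spirit of symmetrization [13].

**THEOREM 13. (Cost of Linkage Detection)** *Fix $k$ and let $L\ge m+k$. Suppose an algorithm uses at most $Q$ evaluations and finds the hypergraph of every $k$-bounded $f:\widetilde M^L\to\{0,\dots,m\}$ with at most $m$ maximal hyperedges. Then:*

1. *$Q=\Omega(M^k+m/\log m)$.*
2. *If the algorithm is non-adaptive, $Q=\Omega(mM^{k-1}/\log m)$.*
3. *If $k\ge2$, $Q=\Omega(\sqrt m\,M^{k-1}/\log m)$.*

PROOF. *Part 1.* Compare the zero function with the needle $\mathbf 1[(x_1,\dots,x_k)=a]$ for uniform $a$. A run on the zero function hits the needle with probability at most $Q/M^k$. Hence $Q\ge M^k/3$. This also proves all three parts for bounded $m$.

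Next let $U$ be a uniformly random subset of $\{k,\dots,k+m-1\}$, let $a\in\widetilde M^{k-1}$, and put
$$f(x)=\mathbf 1[(x_1,\dots,x_{k-1})=a]\sum_{u\in U}\mathbf 1[x_u=1].$$
The hypergraph determines $U$, and each evaluation has at most $m+1$ outcomes. Counting gives $(m+1)^Q\ge\frac23\,2^m$.

*Part 2.* Use the last family with $a$ uniform. Fix the algorithm's random choices so that its average success is at least $2/3$. For at least half of all $a$, at most $2Q/M^{k-1}$ queried strings begin with $a$. For such $a$, the success probability is at most $(m+1)^{2Q/M^{k-1}}2^{-m}$. This quantity must be at least $1/3$, which gives the bound.

*Part 3.* Put $n=\lfloor\sqrt m\rfloor$ and $\ell=\lfloor n^2/3\rfloor$. Choose disjoint $n$-sets $U_1,U_2$ of positions greater than $k-2$.

Alice and Bob pad a disjointness instance on $[\ell]$ with separate dummy elements, obtaining $\ell$-subsets of $U_1\times U_2$. They apply a shared random permutation of $U_1\times U_2$. Call the resulting sets $X$ and $Y$.

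They also choose a shared uniform tuple $a^*$ among all $a=(a_0,\dots,a_{k-2})\in[M-1]^{k-1}$. Set $Y_{a^*}=Y$. For every other $a$, Alice independently draws a uniform $\ell$-set $Y_a$ disjoint from $X$. Define
$$f(x)=\sum_a\mathbf 1[x_1=a_1,\dots,x_{k-2}=a_{k-2}]\sum_{(u,v)\in Y_a}\mathbf 1[x_u=x_v=a_0].$$
Its values lie in $\{0,\dots,n^2\}$. Its maximal hyperedges are the sets $[k-2]\cup\{u,v\}$ with $(u,v)\in\bigcup_aY_a$. This union meets $X$ exactly when $Y$ does.

Alice simulates the algorithm. She needs help only for a string that begins with $a_1^*,\dots,a_{k-2}^*$ and contains $a_0^*$ somewhere in $U_1\cup U_2$. She then lists the positions of $U_1\cup U_2$ holding $a_0^*$, and Bob returns his summand. This costs $O(\log m)$ bits per listed position.

Suppose $X\cap Y=\emptyset$. Given $X$ and $a^*$, the sets $Y_a$ are independent and uniform among the $\ell$-sets disjoint from $X$. Hence $f$ and the run of the algorithm are independent of $a^*$. The expected number of listed positions is therefore at most $2nQ/(M-1)^{k-1}$.

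Alice stops and declares an intersection if the lists would exceed twelve times this bound. Otherwise she answers from the hypergraph. Her error is at most $1/3+1/12$ on disjoint inputs and at most $1/3$ on intersecting inputs. Consequently
$$\frac{nQ\log m}{(M-1)^{k-1}}=\Omega(n^2),$$
which proves the claim. □

## 8. CONCLUSION AND DISCUSSION

Coded probes find the linkage hypergraph without learning the subfunctions. This answers the suggestion in [18] that hyperedge detection alone might be cheaper.

Take $m=\Theta(L)$ and $b$-bit functions with $\log m\le b\le L^{o(1)}$. Applying Theorem 13 with $\min\{m,L-k\}$ shows that the non-adaptive complexity is $M^{k-1}(M+L)$ up to a factor $L^{o(1)}$, for every alphabet size. In this setting, the whole hypergraph costs $M^kL^{o(1)}$ non-adaptive evaluations exactly when $M\ge L^{1-o(1)}$. For adaptive algorithms and $k\ge2$, the corresponding condition is $M\ge L^{1/2-o(1)}$.

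Some gaps remain. For arbitrary real values, our non-adaptive bounds match up to the hidden factors when $M\le\sqrt m$ or $M\ge m^2$. Our adaptive bounds match when $M\ge m$. Real $(n,n)$-designs of size $n^{1+o(1)}$ would close the non-adaptive gap. For $b$-bit functions, the adaptive complexity is not fully determined when $k\ge3$ and $M<\sqrt m$.

The results are asymptotic and assume fixed order and exact evaluations. For a fixed alphabet they do not improve on [3, 4].

## 9. REFERENCES

[1] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[2] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

[3] N. H. Bshouty and H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. In *STACS*, 2010. arXiv:1001.0405.

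[4] S.-S. Choi, K. Jung, and J. H. Kim. Almost tight upper bound for finding Fourier coefficients of bounded pseudo-Boolean functions. In *COLT*, 2008.

[5] S.-S. Choi, K. Jung, and B.-R. Moon. Lower and upper bounds for linkage discovery. *IEEE Transactions on Evolutionary Computation*, 13, 2009.

[6] Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 40, 2011.

[7] Y. E. Erginbas, J. S. Kang, A. Aghazadeh, and K. Ramchandran. Efficiently computing sparse Fourier transforms of $q$-ary functions. arXiv:2301.06200, 2023.

[8] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[9] A. Fazeli, A. Vardy, and E. Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241, 2015.

[10] R. B. Heckendorn and A. H. Wright. Efficient linkage discovery by limited probing. *Evolutionary Computation*, 12(4):517–545, 2004.

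[11] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5, 1992.

[12] S. Pawar and K. Ramchandran. Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity. In *ISIT*, 2013.

[13] J. M. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*, 2012.

[14] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

[15] H. Tyagi and J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499, 2018.

[16] S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 6, 2012.

[17] S. Zhou, R. B. Heckendorn, and Z. Sun. Detecting the epistatic structure of generalized embedded landscape. *Genetic Programming and Evolvable Machines*, 9, 2008.

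[18] S. Zhou, Z. Sun, and R. B. Heckendorn. Extended probe method for linkage discovery over high-cardinality alphabets. In *GECCO*, 2007.
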